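\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\setN}{\mathcal N}
\newcommand{\setT}{\mathcal T}
\newcommand{\setA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\REC}{\mathrm{REC}}

\title{A Short Proof of Optimality for Bidding in Online Ad Auctions\\
with Overlapping Targeting Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a bidder who has to win a prescribed number of impressions for each of several ad campaigns, at minimum cost, when the targeting criteria of the campaigns overlap. Tillberg, Marbach and Mazumdar gave a recursive algorithm that finds an optimal strategy for continuous supply curves, and a lower bound on the cost of every mixed strategy for general supply curves. We give a short, self-contained proof of their theorem. It consists of one integral identity and one induction, in which only two components are compared. We also show by an example that their lower bound need not be tight when a supply curve jumps. After a change to one line of the algorithm the bound is always tight, and strategies with two bid values per targeting group approach it. The same proof covers both versions of the algorithm.
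\end{abstract}

\section{Introduction}\label{sec:intro}
Much of online advertising is sold one impression at a time, in second price auctions. Advertisers usually take part through a demand side platform (DSP), which promises each ad campaign a number of impressions from a specified audience. Since audiences overlap, the DSP has to choose both how much to bid on a request and which campaign to bid for.

Tillberg, Marbach and Mazumdar~\cite{tmm} solve this problem with a recursion that divides the campaigns and targeting groups into components and assigns one bid value to each component. Their main theorem is stated as Propositions~5--8 of~\cite{tmm} and has three parts. First, for continuous supply curves the recursion gives an optimal strategy, whose cost has an explicit formula. Second, for right-continuous supply curves the same formula is a lower bound on the cost of all mixed strategies. Third, this bound is approached by strategies that mix two bid values. The proofs take up six appendices.

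This paper contributes the following.
\begin{enumerate}
\item[a)] We prove the first two parts for the algorithm of~\cite{tmm}, under the assumptions of~\cite{tmm}. The idea is that the recursion lists its components in order of decreasing bid value. When two sorted lists are joined, only the two entries at the joint have to be compared, and here each of them is handled by counting impressions. The cost bound then follows by summing one inequality over the targeting groups.
\item[b)] We show that the third part is false as stated: there is an instance with two campaigns where the bound of~\cite{tmm} is $4$ and the optimal cost is $9/2$.
\item[c)] We prove the third part whenever the weights proposed in~\cite{tmm} form a strategy in the way asserted there. We also change one line of the algorithm so that the third part holds for every instance.
\end{enumerate}

Section~\ref{sec:related} compares our proof with the known approaches, and Sections~\ref{sec:auction} and~\ref{sec:model} set up the model. Section~\ref{sec:single} treats one targeting group, and Section~\ref{sec:structure} describes the structure that allows us to add up over groups. The algorithm is in Section~\ref{sec:algorithm}, the main results are in Section~\ref{sec:results}, and Section~\ref{sec:practice} comments on their use. Complete proofs are in the three appendices, which rely on no result of~\cite{tmm} or of the other references.

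\section{Related Work}\label{sec:related}
The earlier work that bears on the theorem falls into three categories: 1) the original proof, 2) convex reformulations of the bidding problem, and 3) decomposition algorithms for polymatroids.

{\it The Original Proof:} The model, the recursion, the cost formula and the two-bid strategies are all due to~\cite{tmm}. There, the structure of an optimal strategy is derived by exchange arguments, and a bound for one component by induction over its groups. Two further inductions locate the bid values of all components on either side of a split. Finally, inductions over the components estimate the effect of moving impressions between them. We keep, and prove again, the properties of a split that are noted in~\cite[Appendix~D]{tmm}. The two components that we compare are the starting points of the two inductions in that appendix. Our observation is that no other component has to be examined once the order of the list is part of the induction hypothesis, and that this order makes the remaining arguments unnecessary.

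{\it Convex Reformulations:} Kinnear, Mazumdar and Marbach~\cite{kmm} show that the cost of acquiring a given volume is convex in the volume, so that the problem of~\cite{tmm} can be treated by convex optimization; see also~\cite{kinnear}. They allow deadlines and time-varying supply, and for the most part work with smooth, strictly increasing curves. To our knowledge this work does not analyze the recursion of~\cite{tmm}. In the language of convex optimization, our Proposition~\ref{prop:bound} is weak duality, with the bid values as multipliers. As the recursion supplies the multipliers, we need no change of variables, no strong duality and no optimality conditions for the bidding problem.

{\it Decomposition Algorithms:} The recursion is a close relative of the algorithm of Fujishige~\cite{fujishige} and Groenevelt~\cite{groenevelt} for separable convex minimization over a base polyhedron. Frank and Murota~\cite{fm} review its variants, and Bach~\cite[Section~8.6]{bach} gives a compact proof for strictly convex differentiable costs. This is the shortest other route to the theorem that we know. To follow it, one has to pass from bids to convex costs, describe the feasible volumes as a base polyhedron by a max-flow min-cut argument, identify the split with a submodular minimization, and then apply the correctness theorem for the general algorithm. Our proof uses none of these steps. We do borrow from this literature the idea of offering exactly the total demand in each step, which is our correction to the algorithm. We also note that the least squares step of~\cite{tmm} computes a balanced flow in the sense of Devanur et al.~\cite{dpsv}, and that the small transfer we use to analyze it is standard for such flows.

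\section{Second Price Auction}\label{sec:auction}
In a second price auction the highest bidder wins and is charged the highest competing bid. Vickrey~\cite{vickrey} observed that a bidder who values the item at $p$ can do no better than to bid $p$. The DSP has no valuations, but we are free to assign it some. Lemma~\ref{lem:single}(a) below is Vickrey's observation for an arbitrary value $p$, and the purpose of the algorithm is to find the right value for each targeting group.

\section{Problem Definition}\label{sec:model}
We use the model of~\cite{tmm}.

\subsection{Campaigns and Targeting Groups}
There is a finite non-empty set $\setN$ of campaigns, and a finite set $\setT$ of targeting groups, which are disjoint classes of bid requests. Campaign $i$ needs $I_i\ge0$ impressions and may take them from the groups in $\setA_i\subseteq\setT$. Every group belongs to at least one set $\setA_i$. For $S\subseteq\setN$ we write $I(S)=\sum_{i\in S}I_i$, and we use the same notation for sums of other vectors.

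\subsection{Supply Curves}
Bidding $b$ on all requests of group $j$ wins $D_j(b)$ impressions at the cost
\[
c_j(b)=bD_j(b)-F_j(b),\qquad\text{where}\quad F_j(b)=\int_0^bD_j(u)\,du .
\]
\begin{assumption}
Every $D_j:[0,\infty)\to[0,\infty)$ is non-decreasing and right-continuous.
\end{assumption}
It is convenient to let a negative bid stand for not bidding, so that $D_j(b)=F_j(b)=c_j(b)=0$ for $b<0$. We denote the left limit of $D_j$ at $p$ by $D_j^-(p)$; in particular $D_j^-(0)=0$. For $U\subseteq\setT$ we let $D_U=\sum_{j\in U}D_j$. Throughout, $0/0$ is read as $0$.

\subsection{Optimization Problem}
A \emph{mixed strategy} $s$ consists of weights $\gamma_{i,j}(b)\ge0$, where $\gamma_{i,j}(b)$ is the fraction of the requests of group $j$ on which the DSP bids $b$ for campaign $i$. Only finitely many weights are non-zero, and these have $j\in\setA_i$. A strategy is \emph{pure} if it uses at most one bid value for each pair $(i,j)$. The DSP has to solve
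\begin{equation}\label{eq:problem}
\begin{aligned}
&\text{minimize} && C(s)=\sum_{i,j,b}\gamma_{i,j}(b)\,c_j(b)\\
&\text{subject to} && \sum_{j,b}\gamma_{i,j}(b)D_j(b)\ge I_i,\quad i\in\setN,\\
& && \sum_{i,b}\gamma_{i,j}(b)\le1,\quad j\in\setT .
\end{aligned}
\end{equation}
As in~\cite{tmm}, we assume that a feasible strategy exists. By an \emph{instance} we mean data that satisfy all assumptions of this section.

\section{A Single Targeting Group}\label{sec:single}
All the calculus that we need concerns one group, whose index we omit. A \emph{mix} is a finite family of weights $\gamma(b)\ge0$ with sum at most $1$. It wins $\sum_b\gamma(b)D(b)$ impressions and costs $\sum_b\gamma(b)c(b)$.

\begin{lemma}\label{lem:single}
Let $p\ge0$ and $\eps>0$.
\begin{enumerate}
\item[(a)] Every mix that wins $y$ impressions costs at least $py-F(p)$.
\item[(b)] If $D^-(p)\le y\le D(p)$, then bidding $p$ with weight $y/D(p)$ wins $y$ impressions and costs at most
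\[
py-F(p)+\frac{D(p)-D^-(p)}{D(p)}\,F(p).
\]
\item[(c)] If $D^-(p)\le y\le D(p)$, then there is a mix of the bids $p-\eps$ and $p$, of total weight $1$, that wins $y$ impressions. It costs at most $py-F(p)+\eps y$, and exactly $py-F(p)$ if $D$ is constant on $[p-\eps,p)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:bounds}. Part (a) holds for every $p$, whether or not $p$ is related to $y$. For this reason we never have to study how a competing strategy divides its purchases among the groups.

\section{Structural Properties}\label{sec:structure}
To add up Lemma~\ref{lem:single}(a) over the groups, we need bid values under which no campaign has access to a group that is cheaper than its own component.

\begin{definition}
An \emph{ordered decomposition} is a list of components $(S_k,U_k,p_k)$, $k=1,\dots,K$, where the sets $S_k$ are non-empty and partition $\setN$, the sets $U_k$ are disjoint with union $\setT$, and
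\begin{enumerate}
\item[(O1)] $\setA_i\subseteq U_1\cup\dots\cup U_k$ for all $k$ and all $i\in S_k$,
\item[(O2)] $p_1\ge p_2\ge\dots\ge p_K\ge0$.
\end{enumerate}
Its \emph{value} is
\begin{equation}\label{eq:value}
L=\sum_{k=1}^KL_k,\qquad\text{where}\quad L_k=I(S_k)\,p_k-\int_0^{p_k}D_{U_k}(u)\,du .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:bound}
If $L$ is the value of an ordered decomposition, then $C(s)\ge L$ for every feasible mixed strategy $s$.
\end{proposition}
This is also proved in Appendix~\ref{app:bounds}.

\section{Algorithm to Compute the Components}\label{sec:algorithm}

\subsection{Algorithm}
For a set $S$ of campaigns and a set $U$ of groups, the function $\REC(S,U)$ returns a list of components. The algorithm is the call $\REC(\setN,\setT)$.

\begin{enumerate}
\item \emph{Price.} Let $p=\min\{b\ge0: D_U(b)\ge I(S)\}$.
\item \emph{Volumes.} Offer a volume $d_j$ from each group $j\in U$, using the same one of the following rules in all calls.
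\begin{itemize}
\item \emph{Original rule:} $d_j=D_j(p)$.
\item \emph{Clearing rule:} $d_j=(1-\theta)D_j^-(p)+\theta D_j(p)$, with $\theta\in[0,1]$ such that $d(U)=I(S)$.
\end{itemize}
\item \emph{Allocate.} Choose $x_{i,j}\ge0$, for $i\in S$ and $j\in\setA_i\cap U$, to solve
\begin{equation}\label{eq:alloc}
\text{minimize}\ \sum_{i\in S}r_i^2\quad\text{subject to}\quad\sum_ix_{i,j}\le d_j,\ \ j\in U,
\end{equation}
where $r_i=I_i-\sum_jx_{i,j}$. For all other pairs, $x_{i,j}=0$.
\item \emph{Split.} If all $r_i$ are zero, return the single component $(S,U,p)$. Otherwise let
\[
S'=\{i\in S:r_i\neq0\},\quad U'=U\cap\bigcup_{i\in S'}\setA_i,\quad S''=S\setminus S',\quad U''=U\setminus U',
\]
and return the list $\REC(S',U')$ followed by the list $\REC(S'',U'')$.
\end{enumerate}

With the original rule this is the algorithm of~\cite[Section~7]{tmm}, whose fractions $t_{i,j}$ correspond to $x_{i,j}=t_{i,j}D_j(p)$. (The intersection with $U$ in Step~4 is left implicit there.) The clearing rule is our modification.

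\begin{proposition}\label{prop:algo}
Under either rule, and for any choice of minimizers in Eq.~\eqref{eq:alloc}, the algorithm is well defined, stops after at most $2|\setN|-1$ calls, and returns an ordered decomposition. Under the original rule we have $p_1>\dots>p_K$.
\end{proposition}
Appendix~\ref{app:algo} contains the proof, which is the only induction in the paper.

\subsection{Construction of the Strategies}\label{ssec:construction}
For $i\in S_k$ and $j\in U_k$, take $x_{i,j}$ from the call that returned component $k$. Set $x_{i,j}=0$ if $i$ and $j$ lie in different components, and let $y_j=\sum_ix_{i,j}$. Steps~2--4 give
\begin{equation}\label{eq:output}
\sum_jx_{i,j}=I_i\quad(i\in S_k),\qquad y_j\le D_j(p_k)\quad(j\in U_k),\qquad y(U_k)=I(S_k).
\end{equation}
The pure strategy $s^*$ is defined by $\gamma_{i,j}(p_k)=x_{i,j}/D_j(p_k)$ for $j\in U_k$. It is feasible by Eq.~\eqref{eq:output}.

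We call component $k$ \emph{saturated} if
\[
y_j\ge D_j^-(p_k),\qquad j\in U_k,
\]
that is, if it takes from each of its groups at least the volume that is available below its bid value. On a saturated component we define a mixed strategy $s_\eps$ as follows. For $j\in U_k$, take the mix of Lemma~\ref{lem:single}(c) with $p=p_k$ and $y=y_j$, and give campaign $i$ the share $x_{i,j}/y_j$ of both weights. (If $y_j=0$, the mix wins nothing and costs nothing, and no bids are placed.) Campaign $i$ then wins $x_{i,j}$ impressions from group $j$, and hence $I_i$ impressions in total.

\begin{lemma}\label{lem:saturated}
All components are saturated if the clearing rule is used, or if the supply curves are continuous on $[0,\infty)$.
\end{lemma}
See Appendix~\ref{app:results} for the proof.

\section{Results}\label{sec:results}
In this section $L_k$ and $L$ refer to the decomposition returned by the algorithm. Unless a rule is named, the statements hold for both rules. They are proved in Appendix~\ref{app:results}.

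\subsection{Continuous Supply Curves}
\begin{proposition}\label{prop:cont}
If the supply curves are continuous on $[0,\infty)$, then the pure strategy $s^*$ is optimal among all mixed strategies, and $C(s^*)=L$.
\end{proposition}
For the original rule this is Proposition~6 of~\cite{tmm}. It also gives the decomposition result, Proposition~5 of~\cite{tmm}, because $s^*$ serves every campaign inside its own component and uses one bid value per component.

\subsection{General Supply Curves}
\begin{proposition}\label{prop:general}
For non-decreasing right-continuous supply curves the following holds.
\begin{enumerate}
\item[(a)] Every feasible mixed strategy $s$ satisfies $C(s)\ge L$.
\item[(b)] On a saturated component $k$, the cost of $s_\eps$ lies between $L_k$ and $L_k+\eps I(S_k)$. It equals $L_k$ if every $D_j$, $j\in U_k$, is constant on $[p_k-\eps,p_k)$.
\item[(c)] Under the clearing rule, $s_\eps$ is feasible and $C(s_\eps)\le L+\eps I(\setN)$ for every $\eps>0$. Hence $L$ is the infimum in Eq.~\eqref{eq:problem}.
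\end{enumerate}
\end{proposition}
For the original rule, part (a) is Proposition~7 of~\cite{tmm}. Part (b) gives the limit in Proposition~8 of~\cite{tmm}, whose weights are those of $s_\eps$, with lower bid $b_1=p_k-\eps$. In~\cite{tmm} these weights are asserted to form a strategy with total weight $1$ on each group of the component. If this is so for $b_1$ arbitrarily close to $p_k$, then each $y_j$ is an average of $D_j(b_1)$ and $D_j(p_k)$, so that $y_j\ge D_j^-(p_k)$. Part (b) therefore covers every case in which that assertion is true.

\subsection{Cost Bound for the Pure Strategy}
\begin{corollary}\label{cor:pure}
If all components are saturated, as they are under the clearing rule, then
\[
0\le C(s^*)-L\le\sum_{k=1}^K\sum_{j\in U_k}\frac{D_j(p_k)-D_j^-(p_k)}{D_j(p_k)}\int_0^{p_k}D_j(u)\,du .
\]
\end{corollary}
This is the estimate of Corollary~1 of~\cite{tmm}, which is stated there without saturation.

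\subsection{A Counterexample for the Original Rule}\label{ssec:example}
Saturation cannot be dropped from the last two results. Take two campaigns and two groups with
\[
\setA_1=\{1\},\quad\setA_2=\{2\},\quad I_1=1,\quad I_2=2,\quad D_1(b)=b,\quad
D_2(b)=\begin{cases}0,&b<2,\\3,&b\ge2.\end{cases}
\]
The first call has $p=2$. The original rule offers $d=(2,3)$, which satisfies both campaigns. The algorithm stops with one component, of value $3\cdot2-\int_0^2u\,du=4$. This component is not saturated, since $y_1=1<2=D_1^-(2)$.

The clearing rule offers $d=(2,1)$, which leaves campaign~2 short. It returns the components $(\{2\},\{2\},2)$ and $(\{1\},\{1\},1)$, of total value $4+\frac12$. By Proposition~\ref{prop:general}(c) the optimal cost is $9/2$, so no feasible strategy comes close to $4$.

The hypothesis $D_{\setT}^-(2)>0$ of Proposition~8 of~\cite{tmm} holds here. However, the weight that it gives to the bid $b_1$ on group~1 is $1/(2-b_1)$, so that the weight of the bid $2$ is negative for $1<b_1<2$. Corollary~1 of~\cite{tmm} fails as well: under the original rule $C(s^*)-L=5-4=1$, while the right-hand side is $0$.

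\section{Practical Considerations}\label{sec:practice}
Both rules give a valid benchmark for other bidding algorithms, but only the clearing rule guarantees a tight one. Its extra work is one linear equation for $\theta$ per call. Supply curves that are read off a finite auction log are step functions with finitely many steps. For such curves and small $\eps$, Proposition~\ref{prop:general} shows that $s_\eps$ is exactly optimal under the clearing rule.

\section{Conclusions}
The theorem of Tillberg, Marbach and Mazumdar rests on two facts: truthful bidding is optimal in a second price auction, and the recursion returns its components sorted by bid value. Neither fact depends on continuity. Jumps in the supply curves affect only whether the resulting bound is tight, and offering exactly the demanded volume in each call ensures that it is.

\appendix

\section{Proofs for Sections~\ref{sec:single} and~\ref{sec:structure}}\label{app:bounds}

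\begin{proof}[Proof of Lemma~\ref{lem:single}]
By the definition of $c$, we have for every $b$ that
\[
c(b)=pD(b)-F(p)+e(b),\qquad\text{where}\quad e(b)=\int_b^p\bigl(D(u)-D(b)\bigr)\,du .
\]
As $D$ is non-decreasing, $e(b)\ge0$ both for $b\le p$ and for $b\ge p$. A mix of total weight $\Gamma\le1$ that wins $y$ impressions therefore costs
\begin{equation}\label{eq:identity}
py-F(p)+(1-\Gamma)F(p)+\sum_b\gamma(b)e(b).
\end{equation}

(a) The last two terms of Eq.~\eqref{eq:identity} are non-negative.

(b) We have $e(p)=0$. If $D(p)>0$, then $\Gamma=y/D(p)\ge D^-(p)/D(p)$. If $D(p)=0$, then $y=F(p)=0$.

(c) The mix exists because $D(p-\eps)\le y\le D(p)$. It has $\Gamma=1$, and we have $e(p)=0$ and $e(p-\eps)\le\eps D^-(p)\le\eps y$. If $D$ is constant on $[p-\eps,p)$, then $e(p-\eps)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Let $n_{i,j}$ be the number of impressions that $s$ wins for campaign $i$ from group $j$, and put $q_j=p_k$ for $j\in U_k$. By (O1) and (O2) we have $q_j\ge p_k$ whenever $i\in S_k$ and $j\in\setA_i$. Applying Lemma~\ref{lem:single}(a) to each group $j$ with $p=q_j$, we get
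\[
C(s)\ \ge\ \sum_{i,j}q_jn_{i,j}-\sum_jF_j(q_j)\ \ge\ \sum_kp_kI(S_k)-\sum_jF_j(q_j)\ =\ L.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:algo}}\label{app:algo}
We use induction on the number of campaigns, over all instances. Consider the first call, where $(S,U)=(\setN,\setT)$.

\paragraph{The call is well defined.}
If $B\ge0$ is at least every bid of some feasible strategy, then $D_U(B)\ge I(S)$. By right-continuity the minimum $p$ exists, and
\begin{equation}\label{eq:price}
D_U^-(p)\le I(S)\le D_U(p).
\end{equation}
Hence $\theta$ exists, and under both rules we have
\begin{equation}\label{eq:volumes}
D_j^-(p)\le d_j\le D_j(p)\quad(j\in U),\qquad d(U)\ge I(S).
\end{equation}
Eq.~\eqref{eq:alloc} has a minimizer $x$ by compactness. If all $r_i$ are zero, the output is a single component and we are done. So assume that $S'\neq\emptyset$.

\paragraph{The split.}
No $r_i$ is negative, for otherwise slightly lowering a positive $x_{i,j}$ would reduce the objective. Thus $r_i>0$ on $S'$ and $r_i=0$ on $S''$. We claim that
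\begin{equation}\label{eq:split}
\sum_{i\in S'}x_{i,j}=d_j,\qquad j\in U'.
\end{equation}
Suppose that this fails for some $j\in U'$, and pick $i\in S'$ with $j\in\setA_i$. Part of $d_j$ is unused or goes to a campaign in $S''$. Moving a small amount $\delta>0$ of it to $i$ changes the objective by at most $-2\delta r_i+2\delta^2<0$, a contradiction. It follows from Eq.~\eqref{eq:split} that
\begin{equation}\label{eq:served}
\sum_{j\in U''}x_{i,j}=I_i,\qquad i\in S''.
\end{equation}

\paragraph{Both parts are smaller instances.}
Eq.~\eqref{eq:split} gives $d(U')<I(S')$. If $S'=S$, then $U'=U$, which contradicts Eq.~\eqref{eq:volumes}. So $S'$ and $S''$ are both non-empty. Restrict the sets $\setA_i$ to $U'$ for $i\in S'$, and to $U''$ for $i\in S''$. By the definition of $U'$, every group is still available to a campaign of its own part. The part $(S',U')$ is feasible because its campaigns keep all their groups. The part $(S'',U'')$ is feasible by Eq.~\eqref{eq:served}, using the bid $p$ with weights $x_{i,j}/D_j(p)$.

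By induction, the two recursive calls return ordered decompositions of the two parts. Number their components $1,\dots,m$ and $m+1,\dots,K$. The joined list satisfies (O1), since the campaigns in $S'$ have no group in $U''$, and all groups in $U'$ come before those in $U''$.

\paragraph{The two components at the joint.}
For (O2) it remains to show that $p_m\ge p\ge p_{m+1}$. By Step~1, $p_k$ is the least $b\ge0$ with $D_{U_k}(b)\ge I(S_k)$. Below, $x$ and $d$ are still those of the first call.

By (O1), the only campaigns in $S'$ that can use a group in $U_m$ are those in $S_m$. By Eq.~\eqref{eq:split} they receive the whole volume of these groups, and each of them is still short. Therefore
\[
D_{U_m}(b)\le d(U_m)<I(S_m),\qquad b<p,
\]
and so $p_m\ge p$. Under the original rule this also holds for $b=p$, and so $p_m>p$.

By (O1), the only groups in $U''$ that a campaign in $S_{m+1}$ can use are those in $U_{m+1}$. By Eq.~\eqref{eq:served} they supply all the impressions of these campaigns. Therefore
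\[
I(S_{m+1})\le d(U_{m+1})\le D_{U_{m+1}}(p),
\]
and so $p_{m+1}\le p$.

This proves (O2), with strictly decreasing bid values under the original rule. The number of calls is at most $1+(2|S'|-1)+(2|S''|-1)=2|S|-1$. \qed

\section{Proofs for Sections~\ref{ssec:construction} and~\ref{sec:results}}\label{app:results}

\begin{proof}[Proof of Lemma~\ref{lem:saturated}]
In the call that returns component $k$ we have $y_j\le d_j$ and $y(U_k)=I(S_k)$. If $d(U_k)=I(S_k)$, this forces $y_j=d_j\ge D_j^-(p_k)$ for all $j\in U_k$. The equality $d(U_k)=I(S_k)$ holds by definition under the clearing rule. Under the original rule it follows from Eq.~\eqref{eq:price} if the curves are continuous and $p_k>0$. A component with $p_k=0$ is saturated because $D_j^-(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general} and Corollary~\ref{cor:pure}]
Part (a) is Proposition~\ref{prop:bound} combined with Proposition~\ref{prop:algo}. Next, Eq.~\eqref{eq:output} gives
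\[
L_k=\sum_{j\in U_k}\bigl(p_ky_j-F_j(p_k)\bigr),
\]
and on a saturated component we have $D_j^-(p_k)\le y_j\le D_j(p_k)$. Summing Lemma~\ref{lem:single}(a) and~(c) over $j\in U_k$ proves part (b). Part (c) follows from (a), (b) and Lemma~\ref{lem:saturated}. In the corollary, the first inequality is part (a), and the second is the sum of Lemma~\ref{lem:single}(b) over all groups.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
By Lemma~\ref{lem:saturated} we can apply Corollary~\ref{cor:pure}. Each term on its right-hand side vanishes, by continuity if $p_k>0$ and because the integral is zero if $p_k=0$. Thus $C(s^*)=L$, and $s^*$ is optimal by Proposition~\ref{prop:general}(a).
\end{proof}

\end{document}
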